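# Full-Rank Inertial Coupling for Free-Floating Serial Revolute Manipulators: Three, Five and Six Joints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero reaction control of a free-floating space manipulator pseudoinverts the $3\times n$ coupled inertia matrix. This paper asks whether a serial revolute arm can be built so that this matrix has rank three at every configuration. Bodies may have any physically consistent inertial parameters, and joint limits and collisions are ignored. In this model the least number of joints is three for a fixed payload, five for a fixed spacecraft and all payloads, and six for all spacecraft and all payloads. For a fixed payload, the arm geometries that admit such a design are classified completely. The six-joint design is a module that can be placed in any arm, and every achievable end-effector velocity is then achievable with zero reaction. Given the module's inertias, the joint axis directions and an ideal velocity servo, adaptive attitude regulation converges from every initial state, with no bounds on the unknown parameters and no rank hypothesis on their estimates.

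## I. Introduction

A servicing spacecraft often has to keep its attitude while its arm handles an object whose mass properties are unknown. A free-floating space manipulator (FFSM) must do this by joint motion alone. Its instantaneous control over the three attitude axes is described by the coupled inertia matrix $H_{bm}$.

Nenchev, Umetani and Yoshida [1] used the null-space of $H_{bm}$ to move an arm without rotating the spacecraft; see [2] for a survey. Nguyen-Huynh and Sharf [3] gave an adaptive version. Xu, Wang, Zhang and Yang [4] obtained adaptive attitude regulation and end-effector tracking, assuming among other things that the estimate of $H_{bm}$ keeps full row rank. They suggest that parameter projection might secure this [4, Remark 2]. However, a projection set must contain the true parameters. It can secure the rank at all configurations only if the true matrix has full rank at all configurations. We therefore ask: *does any serial arm have this property, and can it be kept whatever object is captured?*

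Kinematics suggests a negative answer. The axes of every serial revolute arm can be made parallel to a plane, so its orientation Jacobian is singular somewhere, as analyzed by Gottlieb [5]. Papadopoulos and Dubowsky [6] showed that a floating base also has singularities that depend on the mass distribution. Recent work relaxes the zero reaction constraint to selected axes while retaining a rank assumption [7], or plans attitude maneuvers numerically [8]. On the design side, Agrawal and Fattah [9] select link parameters for reactionless operation, and Wiktor [10] drives a gimbal without torquing its base. We know of no earlier result that decides when $H_{bm}$ can have full rank globally.

In the rigid-body model without joint limits or collisions, we prove the following.

| The same arm must work for | Least number of joints |
|---|---|
| one given payload (on one or on all spacecraft) | 3 |
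| one given spacecraft and all payloads | 5 |
| all spacecraft and all payloads | 6 |

For a given payload and $n\ge3$, only two geometries admit no design. They are the planar arm and the planar arm on a perpendicular turret, which includes the usual three-joint elbow arm. For arms containing our six-joint module with known inertias, we also remove the hypotheses on the estimated matrices from the attitude theorem of [4].

Section II sets up the model, and Section III derives the results. Section IV works out two examples, and Section V concludes.

## II. PRELIMINARIES

### A. Bodies and Arms

Let $E$ be the identity matrix and $\mathcal I(X)=(\operatorname{tr}X)E-X$. A *body* is specified by its pseudo-inertia $\int (r,1)(r,1)^T\,dm$, which may be any positive definite $4\times4$ matrix [11]. Equivalently, it has any positive mass, any center of mass (CM), and any central *inertia tensor* $\mathcal I(\Sigma)$ with $\Sigma\succ0$. Subtracting a sufficiently light mass distribution from a body leaves the pseudo-inertia of a body.

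The spacecraft is a body $B_0$ with mass $m_0$ and CM $c_0$, placed arbitrarily relative to the first joint. The *arm* consists of links $B_1,\dots,B_n$ and revolute joints. Joint $i$ connects $B_{i-1}$ to $B_i$, and its axis has unit direction $z_i$ and passes through $o_i$. Its angle $\phi_i$ ranges over the whole circle. A *payload* is a body fixed to $B_n$, and it is counted as part of $B_n$ unless treated separately.

We orient the axes so that $z_i\cdot z_{i+1}\ge0$. A link $l<n$ with $z_l=z_{l+1}$ is a *crank*. A maximal run of consecutive parallel axes is a *group*. The numbers of cranks and groups add up to $n$.

### B. Dynamics of FFSMs

Conservation of angular momentum reads
$$R_b(H_b\omega_b+H_{bm}\dot\phi)=p_0. \tag{1}$$
Here $R_b$ and $\omega_b$ are the attitude and angular velocity of the spacecraft, and $H_b$ is the inertia tensor of the locked system. Let $M$ and $r_c$ be the mass and CM of the system. The columns of $H_{bm}$ are
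$$h_i=\int_{B_{\ge i}}(r-r_c)\times[z_i\times(r-o_i)]\,dm. \tag{2}$$
We write $Z=[z_1\ \cdots\ z_n]$, and $T=E-H_{bm}^+H_{bm}$ for the reaction null-space projector.

Put $o_0=o_1$. For $0\le l\le n$, define a function of the mass element by
$$\rho_l=0\ \text{ on }B_{<l},\qquad \rho_l=r-o_l\ \text{ on }B_l,\qquad \rho_l=o_{l+1}-o_l\ \text{ on }B_{>l}.$$
Its values are fixed in the frame of $B_l$, and $r-o_0=\sum_l\rho_l$.

### C. Four Elementary Properties

**P1.** *If $z\cdot v>0$, some inertia tensor $I$ satisfies $Iz=v$.* Normalize so that $z=e_3$, and take $I=\mathcal I(\Sigma)$ with
$$\Sigma=\begin{bmatrix}v_3/2&0&-v_1\\0&v_3/2&-v_2\\-v_1&-v_2&s\end{bmatrix}$$
and $s$ large.

**P2.** By (2), a part of $B_{\ge i}$ with mass $m$, CM $c$ and inertia tensor $I$ contributes
$$Iz_i+m(c-r_c)\times[z_i\times(c-o_i)]$$
to $h_i$. This is just $Iz_i$ if $c$ lies on axis $i$ or $c=r_c$.

**P3.** *Let $i<n$, and let a body be given in the frame of link $i$. Links $i,\dots,n$ can be chosen so that $B_{\ge i}$ always has the pseudo-inertia of this body, and $h_{i+1}=jz_{i+1}$ with a constant $j>0$.* Subtract a light homogeneous ball centered at $o_{i+1}$, and let the remainder be link $i$. The ball is invariant under joint $i+1$, so it can be regarded as fixed in link $i+1$ and split in the same way. The last ball is link $n$, and P2 gives $h_{i+1}$. This is the familiar transfer of inertia across a joint [12].

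**P4.** Let $l$ be a crank, or let $l=n$ and $h_{n+1}=0$. Expanding the double cross product in (2) gives
$$h_l-h_{l+1}=z_l\int(r-r_c)\cdot\rho_l\,dm-w_l,\qquad w_l=\int[z_l\cdot(r-r_c)]\,\rho_l\,dm. \tag{3}$$
Hence $u\cdot(h_l-h_{l+1})=-u\cdot w_l$ whenever $u\perp z_l$.

## III. GLOBALLY FULL-RANK COUPLING

### A. Problem Formulation

Call a system *regular* if $\operatorname{rank}H_{bm}(\phi)=3$ for every $\phi$. By (1), this means that at every configuration and for every $p_0$, the joints can give the spacecraft any angular velocity. Regularity requires $n\ge3$.

We seek regular designs for a fixed payload, then for all payloads, and then for all payloads and spacecraft. The last design is then used for adaptive control.

### B. Design for a Fixed Payload

Let the joint axes be given, with $n\ge3$. We first design the links with no payload.

*1) Axes $2,\dots,n$ are not all parallel.* Choose $2\le k\le n-1$ with $z_k\ne z_{k+1}$. By P1 there is an inertia tensor $J$, fixed in link $k$, with $Jz_k=z_k+z_k\times z_{k+1}$. The vector $u=Jz_k\times z_{k+1}$ satisfies
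$$u\cdot z_k=-|z_k\times z_{k+1}|^2\ne0.$$
Take $\kappa>|u|\,\|E+J\|/|u\cdot z_k|$. By P1 there is an inertia tensor $K$, fixed in link $k-1$, with $Kz_{k-1}=z_{k-1}+\kappa z_k$.

From a body with CM $o_{k-1}$ and inertia tensor $K$, subtract a small point mass $m$ at $o_k$. Let the remainder be link $k-1$. By P3, give $B_{\ge k}$ mass $m$, CM $o_k$ and inertia tensor $J$. The earlier links are arbitrary.

Then $B_{\ge k-1}$ has CM $o_{k-1}$ and inertia tensor $K+J$. By P2,
$$h_{k-1}=(K+J)z_{k-1},\qquad h_k=Jz_k,\qquad h_{k+1}=jz_{k+1}.$$
Consequently, on every spacecraft,
$$\det[h_{k-1}\ h_k\ h_{k+1}]=j\,[\kappa\,u\cdot z_k+u\cdot(E+J)z_{k-1}]\ne0.$$

*2) A loop of configurations.* In the remaining cases $z_2=\dots=z_n=e$. Work in the frame of link 1 and fix $\phi_1$. The other joints preserve $e\cdot r$ for each mass element, so $w_l$ is fixed in link $l$ for $l\ge2$.

Given a unit vector $u(0)\perp e$, turn these links so that every $w_l$ is perpendicular to $u(0)$. Now turn joint 2 by $\theta$, and let $u(\theta)$ turn with it. By P4,
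$$u(\theta)\cdot h_i=0\qquad(i\ge2). \tag{4}$$
Thus any zero of $g(\theta)=u(\theta)\cdot h_1$ is a singular configuration.

*3) Axis 1 is parallel or perpendicular to $e$.* If $z_1=e$, the same alignment can be made for all links in the spacecraft frame. This gives $u^TH_{bm}=0$.

Suppose $z_1\perp e$. Put the origin at $o_1$, let $^\perp$ denote projection perpendicular to $z_1$, and let $S=\int_{B_{\ge1}}r\,dm$. Then
$$z_1\cdot h_1=\Big(\int_{B_{\ge1}}|r^\perp|^2dm-\frac{|S^\perp|^2}{M}\Big)-\frac{m_0}{M}\,c_0^\perp\cdot S.$$
The bracket is positive by the Cauchy–Schwarz inequality. Since $e\cdot S$ is constant, we can choose $\phi_1$ so that $c_0^\perp$ is a multiple of $e$ and $c_0^\perp\cdot S\le0$ for all $\phi_2,\dots,\phi_n$. Taking $u(0)=z_1$ gives $g(0)>0>g(\pi)$, so the system is not regular.

*4) Axis 1 is oblique to $e$: a design.* Put the origin at $o_2$. Choose coordinates in link 1 with $e=e_3$ and $z_1=(\sin\alpha,0,\cos\alpha)$, where $0<\alpha<\pi/2$. Let
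$$x=(\cos\phi_2,\sin\phi_2,0),\qquad y=e\times x,\qquad d=x+e_2+e_3.$$
By P3, give $B_{\ge2}$ mass 2, CM $x$ and inertia tensor $E$. Give link 1 mass 2 and CM $-e_2-e_3$. By P1, choose its inertia tensor so that
$$I_1z_1=\kappa e-4z_1+\cos\alpha\,e_2,\qquad \kappa\cos\alpha>4.$$

In the limit $m_0=0$, P2 gives
$$h_1=(I_1+E)z_1+d\times(z_1\times d),\qquad h_2=e+d\times y,\qquad h_3=je.$$
Here $x\cdot h_2=-1$, $y\cdot h_2=0$ and $|d|^2=3+2\sin\phi_2$. Also,
$$y\cdot h_1=y\cdot(I_1z_1+4z_1-\cos\alpha\,e_2)-\sin\alpha\,(1+\sin^2\phi_2),$$
and the first term vanishes. Therefore
$$\det[h_1\ h_2\ h_3]=-j\sin\alpha\,(1+\sin^2\phi_2).$$
On a given spacecraft, multiply all link pseudo-inertias by $\mu$. As $\mu\to\infty$, the matrix $H_{bm}/\mu$ converges uniformly to the one just computed. The system is therefore regular for large $\mu$.

*5) Axis 1 is oblique to $e$: no design suits all spacecraft.* Take any links and any spacecraft, and consider the loop of part 2.

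Suppose the CM of $B_{\ge2}$ lies on axis 2, and let $J(\theta)$ be its inertia tensor. By P2, $h_2=Je$ and $h_1=A+Jz_1$ with $A$ constant. By (4), $Ju\perp e$, so a half turn reverses both $u$ and $Ju$. Hence $g(\pi)=-g(0)$, and $g$ has a zero.

Otherwise, let $p_i=\int_{B_{\ge i}}z_i\times(r-o_i)\,dm$. Then $e\cdot p_1$ is nonconstant along the loop, so it is nonzero for some $\theta$. At this configuration, move $c_0$ so that $r_c$ shifts by $\tau\,e\times u$. By (2), $u\cdot h_i$ changes by $-\tau\,e\cdot p_i$, which is zero for $i\ge2$. A suitable $\tau$ gives $u^TH_{bm}=0$.

Finally, let a payload be prescribed. The designs in parts 1 and 4 remain regular when the link pseudo-inertias are multiplied by a large factor. The payload can then be subtracted from the last link. The negative results already allow an arbitrary last link. This proves the following theorem.

**Theorem 1.** *Fix a payload, possibly none, and the axes of a serial revolute arm with $n\ge3$.*

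*(a) If axes $2,\dots,n$ are not all parallel, some choice of links is regular on every spacecraft.*

*(b) If they are parallel and axis 1 is oblique to them, each spacecraft admits a regular choice of links, but no choice is regular on every spacecraft.*

*(c) If they are parallel and axis 1 is parallel or perpendicular to them, no choice of links and spacecraft is regular.*

### C. Design for All Payloads

Now fix the spacecraft.

*1) Five joints suffice.* Let all axes pass through the origin, with
$$z_1=z_2=a_1,\qquad z_3=a_2,\qquad z_4=z_5=a_3,\qquad a_1\perp a_2\perp a_3.$$
Let every link have its CM at the origin. Links 1, 3, 4 and 5 have inertia tensor $\mu E$. Link 2 has inertia tensor $\mu K$, where $K$ is chosen by P1 so that
$$Ka_1=a_1+a_1\times a_2. \tag{5}$$
For any payload, (2) gives
$$h_1-h_2=\mu a_1,\qquad h_4-h_5=\mu a_3.$$
These vectors span $a_2^\perp$ unless $a_3=\pm a_1$. In that case,
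$$h_2\mp h_4=\mu(K+E)a_1=\mu(2a_1+a_1\times a_2).$$
So the range of $H_{bm}$ always contains $a_2^\perp$.

Let the payload have mass $m_P$, and let $p$ be the projection of its CM onto $a_2^\perp$. Since $M-m_P\ge m_0$, P2 yields
$$a_2\cdot h_3\ge3\mu+m_P(|p|^2-p\cdot r_c)\ge3\mu+\frac{m_Pm_0}{M}(|p|^2-|p||c_0|)\ge3\mu-\frac{m_0|c_0|^2}{4}.$$
If $12\mu>m_0|c_0|^2$, the system is thus regular for every payload.

*2) A criterion for a singular payload.* Take any unloaded system. Suppose that at some configuration there are vectors $u,v$ with
$$u^TH_{bm}+v^TZ=0,\qquad u\cdot v>0. \tag{6}$$
Attach a payload with CM $r_c$ and with $I_Pu=v$, using P1. By P2, the matrix at this configuration becomes $H_{bm}+I_PZ$, which has the left null vector $u$.

An arm with $n\le4$ has at most one crank or at most two groups. We treat both cases, for any $n$.

*3) At most one crank.* The argument perturbs the coplanar configurations of [5]. Give each group a coordinate in $[-\gamma,\gamma]$, with $\gamma>0$ small. Write $\beta$ for the resulting point of a cube, and $\beta_i$ for the coordinate of the group containing axis $i$.

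In each body $B_l$, choose a unit vector $\nu_l(\beta)$, continuous in $\beta$, whose component along each adjacent axis $z_i$ is $\beta_i$. For a link with nonparallel axes, take the solution with $\nu_l\cdot(z_l\times z_{l+1})>0$. For $B_0$, $B_n$ or the crank, take
$$\nu_l=\beta_iz_i+(1-\beta_i^2)^{1/2}f_l,$$
where $f_l\perp z_i$ is a unit vector fixed in the body. A unique angle $\phi_i(\beta)$ brings $\nu_{i-1}$ and $\nu_i$ together. We obtain a continuous configuration $\phi(\beta)$ and a unit vector $\nu(\beta)$ with $\nu\cdot z_i=\beta_i$ for all $i$.

If there is no crank, put $u=\nu$. If link $l$ is the crank, let $d=h_l-h_{l+1}$. Let $\tilde\rho$ be the component of $\rho_l$ perpendicular to $z_l$, minus its mass average. By (3),
$$z_l\cdot d=\int(r-r_c)\cdot\tilde\rho\,dm.$$
At $\beta=0$, reversing $f_l$ gives the crank a half turn and preserves all other orientations. It replaces $r-r_c$ by $r-r_c-2\tilde\rho$, and $\tilde\rho$ by $-\tilde\rho$. The two values of $z_l\cdot d$ therefore add up to $2\int|\tilde\rho|^2dm>0$.

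Choose the sign of $f_l$ for which $z_l\cdot d>0$ at $\beta=0$. Since $\nu\perp z_l$ there, $d$ and $\nu$ are independent on the whole cube when $\gamma$ is small. Let $u$ be the projection of $\nu$ onto $d^\perp$.

In either case $u$ is continuous, $|u|\le1$, $u\cdot\nu>0$, and $u\cdot h_i$ is constant on each group. For $\Lambda>\max_{i,\phi}|h_i|/\gamma$, the map with coordinates $-u\cdot h_i/\Lambda$ sends the cube into itself. At a fixed point, which exists by Brouwer's theorem, (6) holds with $v=\Lambda\nu$.

*4) At most two groups.* An arm with one group is never regular, by Theorem 1(c) or because $n<3$. So let
$$z_1=\dots=z_k=a_1,\qquad z_{k+1}=\dots=z_n=a_2\ne a_1.$$
Work in the frame of link $k$, and let $u$ be a unit normal to $a_1$ and $a_2$. Hold the orientations of $B_0$ and $B_n$ fixed. The cranks can still be turned independently. Put
$$\xi=\int_{B_{<k}}a_2\cdot r\,dm,\qquad \eta=\int_{B_{>k}}a_1\cdot r\,dm.$$
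Then $\xi$ depends only on the cranks $l<k$, and $\eta$ only on the cranks $l>k$.

The value $a_1\cdot r$ is constant for each element of $B_{\le k}$, and $a_2\cdot r$ is constant for each element of $B_{\ge k}$. By (3), the coordinates of $w_l$ in link $l$ are thus affine functions of $\eta$ alone for $l<k$, and of $\xi$ alone for $l>k$.

An affine map from $\mathbb R$ to a plane has a continuous unit vector perpendicular to its values. Indeed, either it never vanishes, or its values lie on one line through the origin. Apply this to the component of $w_l$ perpendicular to $z_l$, and turn crank $l$ so that this unit vector equals $u$.

This prescription gives bounded continuous maps $\xi=F_1(\eta)$ and $\eta=F_2(\xi)$. By the intermediate value theorem, $F_1\circ F_2$ has a fixed point. There $u\cdot w_l=0$ for every crank, so $u\cdot h_i$ is constant on each group. The vector $v$ defined by
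$$v\cdot a_1=-u\cdot h_1,\qquad v\cdot a_2=-u\cdot h_n,\qquad v\cdot u=1$$
satisfies (6). This completes the proof of the following theorem.

**Theorem 2.** *For each spacecraft there is a serial revolute arm with five joints that is regular with every payload. No arm with fewer joints has this property. Neither does any arm with at most one crank or at most two groups.*

*REMARK 1.* For an arm without cranks, the offending payload need not be specially placed. Fix its mass and CM, and let $h_i'$ be the columns obtained when it is concentrated at its CM. Repeating part 3 with $h_i'$, $u=I_P^{-1}\nu$ and $\Lambda=1$ gives a singular configuration whenever $\lambda_{\min}(I_P)\ge\max_{i,\phi}|h_i'|/\gamma$.

### D. Design for All Payloads and All Spacecraft

*1) A six-joint module.* Take six consecutive joints whose axes pass through one point, with directions
$$a_1,\ a_1,\ a_2,\ a_2,\ a_3,\ a_3,\qquad a_1\perp a_2\perp a_3.$$
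The five *inner links* between these joints have their CMs at that point. In order, their inertia tensors are $\mu E,\mu K,\mu E,\mu E,\mu E$, with $K$ as in (5) and any $\mu>0$. The rest of the system is arbitrary.

Call $\dot\phi$ *internal* if it is supported on these six joints and $Z\dot\phi=0$. An internal velocity moves only the inner links relative to the spacecraft, and it moves no CM. Writing $\Omega_l=\sum_{i\le l}z_i\dot\phi_i$, we have
$$H_{bm}\dot\phi=\sum_{l\text{ inner}}I_l\Omega_l. \tag{7}$$
Opposite unit rates on the three coaxial pairs give $\mu a_1$, $\mu a_2$ and $\mu a_3$. These form a basis unless $a_3=\pm a_1$. In that case, rate 1 on the second joint and rate $\mp1$ on the fifth is also internal, and gives
$$\mu(K+2E)a_1=\mu(3a_1+a_1\times a_2).$$
Hence (7) maps the internal velocities onto $\mathbb R^3$ at every configuration.

The links within the coaxial pairs act as reaction wheels on the gimbal axes, a classical device (compare [10]). When these wheels become coplanar, the gimbal acquires a self-motion. The product of inertia in (5) turns that motion into the missing momentum direction.

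Let $J_m$ be the end-effector Jacobian for $\omega_b=0$. It vanishes on internal velocities. For any joint velocity $q$, there is an internal $k$ with $H_{bm}(q+k)=0$, and then $J_mT(q+k)=J_mq$. Thus
$$\operatorname{range}(J_mT)=\operatorname{range}J_m. \tag{8}$$

*2) Five joints do not suffice: a reduction.* By Theorem 2, we need only consider $n=5$ with at least three groups. Take three consecutive groups. Turning a joint of the middle one gives a configuration with $\operatorname{rank}Z=3$. Fix it, and let $\mathcal K=\ker Z$, which has dimension two.

For a joint velocity $q$ with the spacecraft held fixed, let $Lq$ and $Pq$ be the angular momentum about the origin and the linear momentum of the links. Let $r\mapsto Zq\times r+Vq$ be the velocity field of the last link. For a payload $(m_P,c_P,I_P)$ and a unit vector $u$, P2 gives
$$u\cdot H_{bm}q=u\cdot Lq+x\cdot Pq+f\cdot Vq+v\cdot Zq, \tag{9}$$
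where
$$x=r_c\times u,\qquad f=m_P\,u\times(c_P-r_c),\qquad v=I_Pu+c_P\times f.$$

Conversely, any $x,f\perp u$ and $v$ with $Q:=u\cdot v+x\cdot f>0$ arise in this way. To see this, take $r_c=u\times x$ and $c_P=r_c+(f\times u)/m_P$. Then
$$u\cdot(v-c_P\times f)=Q-|f|^2/m_P,$$
which is positive for large $m_P$, so P1 supplies $I_P$. Finally, choose $c_0$ so that the system CM is $r_c$.

A vector $v$ making (9) vanish identically exists exactly when
$$u\cdot Lk+x\cdot Pk+f\cdot Vk=0\qquad\text{for all }k\in\mathcal K. \tag{10}$$
For this $v$, substituting $q=Z^+u$ gives
$$Q=x\cdot f-u\cdot LZ^+u-x\cdot PZ^+u-f\cdot VZ^+u. \tag{11}$$
It remains to solve (10) with $|u|=1$, $x,f\perp u$ and $Q>0$. This problem is symmetric under the exchange of $(x,P)$ with $(f,V)$.

*3) Solution of the reduced problem.* There are three cases.

*Case A: $V$ or $P$ is injective on $\mathcal K$.* By symmetry, assume that $V$ is. Let $f_0$ be a unit normal to the plane $V\mathcal K$, and let $u_0$ be a unit vector in this plane. Choose a multiple $x_0$ of $f_0$ with $f_0\cdot(x_0-VZ^+u_0)=1$.

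Put $u(\delta)=u_0\cos\delta+f_0\sin\delta$, and let $x(\delta)$ be the projection of $x_0$ onto $u(\delta)^\perp$. The solutions of (10) are $f=f_1(\delta)+\tau f_0$, where $f_1(\delta)\in V\mathcal K$ is continuous. The condition $f\perp u$ reads
$$u(\delta)\cdot f_1(\delta)+\tau\sin\delta=0.$$
For large $\tau$, the intermediate value theorem gives a root $\delta=O(1/\tau)$. By (11), $Q=\tau+o(\tau)>0$.

*Case B: $Pk_1=Vk_1=0$ for some nonzero $k_1\in\mathcal K$.* Extend $k_1$ to a basis $k_1,k_2$, and choose $u\perp Lk_1$. If $Pk_2=Vk_2=0$, also require $u\perp Lk_2$. Otherwise, choose $u$ not parallel to a nonzero vector among $Pk_2$ and $Vk_2$.

The solutions $(x,f)$ of (10) then form a nonempty affine subspace of $u^\perp\times u^\perp$ of dimension at least three. It contains a line with a direction of the form $(w,w)$, $w\ne0$. Along this line $Q\to+\infty$.

*Case C: neither A nor B holds.* There is a basis of $\mathcal K$ with $Vk_1=0\ne Pk_1$ and $Pk_2=0\ne Vk_2$. Choose $u$ so that
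$$\sigma:=(u\times Pk_1)\cdot(u\times Vk_2)=Pk_1\cdot Vk_2-(u\cdot Pk_1)(u\cdot Vk_2)\ne0.$$
This is possible because a product of two nonzero linear forms is not constant on the sphere. By (10), $x$ and $f$ range independently over lines with directions $u\times Pk_1$ and $u\times Vk_2$. In the line parameters $s,t$, the function $Q$ equals $\sigma st$ plus an affine function. It therefore takes positive values.

In every case some spacecraft and payload make the system singular, and we arrive at the following theorem.

**Theorem 3.** *A serial revolute arm containing the six-joint module is regular on every spacecraft and with every payload, and it satisfies (8) at every configuration. No serial revolute arm with fewer than six joints is regular on every spacecraft and with every payload.*

*REMARK 2.* For $p_0=0$, the inertial angular velocity of the end-effector is $(Z-H_b^{-1}H_{bm})\dot\phi$. With the module, the internal velocities alone make this map onto. The orientation singularities that are unavoidable on a fixed base [5] are therefore absent when the base is free to rotate.

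### E. Adaptive Attitude Regulation Without a Rank Hypothesis

Let the arm contain the module. Assume that the inertia tensors of the inner links are known. Assume also that the axis directions are known, so that the orientation $R_l(\phi)$ of each body relative to the spacecraft is known. All other inertial parameters, the link offsets and $p_0$ may be unknown. As in [4], the signals $\phi$, $R_b$ and $\omega_b$ are measured, and the commanded joint velocity is realized exactly.

We use a barycentric decomposition, in the manner of [6]. Take $o_i$ at the module's center for its six joints. Let $A_l$ be $R_l^T\rho_l$ minus its mass average, so that $r-r_c=\sum_lR_lA_l$. The matrices $G_{ml}=\int A_mA_l^T\,dm$ are constant.

If $l$ is inner, then $A_l$ is supported on $B_l$ and has zero mean, while every other $A_m$ is constant on $B_l$. Thus $G_{ml}=0$ for $m\ne l$. With $\mathcal N$ denoting the set of bodies that are not inner links, the angular momentum is
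$$H_b\omega_b+H_{bm}\dot\phi=\sum_{l\text{ inner}}I_l(\omega_b+\Omega_l)+\sum_{m,l\in\mathcal N}\mathcal I(R_mG_{ml}R_l^T)(\omega_b+\Omega_m). \tag{12}$$
The matrix $G=(G_{ml})_{m,l\in\mathcal N}$ is a Gram matrix. So the unknown $\psi=(G,p_0)$ lies in the closed convex cone $\mathcal C=\{G\succeq0\}\times\mathbb R^3$.

For $\hat\psi=(\hat G,\hat p_0)\in\mathcal C$, define $\hat H_b$ and $\hat H_{bm}$ by (12). Then, at every configuration,
$$\hat H_b\succeq4\mu E,\qquad \operatorname{rank}\hat H_{bm}=3. \tag{13}$$
The first claim holds because $\sum R_m\hat G_{ml}R_l^T\succeq0$ and $\mathcal I$ preserves positive semidefiniteness. For the second, internal velocities have $\Omega_m=0$ for $m\in\mathcal N$, so $\hat H_{bm}$ also satisfies (7).

Let $R_{bd}$ be a constant desired attitude, and let $(\epsilon_0,\epsilon)$ be a continuous unit quaternion for $R_{bd}^TR_b$. Let $\zeta(t)$ be bounded and uniformly continuous. We apply the control law of [4],
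$$\dot\phi=(E-\hat H_{bm}^+\hat H_{bm})\zeta+\hat H_{bm}^+(R_b^T\hat p_0+\lambda\hat H_b\epsilon),\qquad\lambda>0. \tag{14}$$
With $s_b=\omega_b+\lambda\epsilon$, equations (1), (12) and (14) give the prediction error identity of [4]:
$$y:=R_b(\hat H_b\omega_b+\hat H_{bm}\dot\phi)-\hat p_0=R_b\hat H_bs_b=Y(\hat\psi-\psi). \tag{15}$$
The regressor $Y$ is a smooth function of the measured signals and of $\dot\phi$. Let $\Pi$ be the Euclidean projection onto $\mathcal C$, which sets the negative eigenvalues of the symmetric matrix component to zero. The estimator is
$$\hat\psi=\Pi\vartheta,\qquad \dot\vartheta=-\Gamma Y^Ty-(\vartheta-\hat\psi), \tag{16}$$
with a scalar gain $\Gamma>0$.

By (13), the closed loop is locally Lipschitz in its state. Consider the function
$$W=\tfrac12|\vartheta-\psi|^2-\tfrac12|\vartheta-\hat\psi|^2,$$
known in mirror descent as the Fenchel coupling [13]. It is continuously differentiable in $\vartheta$, with gradient $\hat\psi-\psi$. The projection inequality $(\vartheta-\hat\psi)\cdot(\hat\psi-\psi)\ge0$ gives
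$$W\ge\tfrac12|\hat\psi-\psi|^2,\qquad \dot W\le-\Gamma|y|^2.$$

Hence $\hat\psi$ stays in a compact subset of $\mathcal C$. By (13) and compactness of the joint torus, $\hat H_{bm}^+$ is bounded. It follows in turn that $\dot\phi$, $\omega_b$, $Y$ and $y$ are bounded. Equation (16) is then a stable linear filter with bounded input, so $\vartheta$ and $\dot\vartheta$ are bounded. The solution therefore exists for all time.

The joint angles, the quaternion and $\hat\psi$ are Lipschitz in time. By (14) and (1), $s_b$ is uniformly continuous. Since $y\in\mathcal L_2$, (13) and (15) give $s_b\in\mathcal L_2$, and so $s_b\to0$. Finally, as in [14],
$$\dot\epsilon_0=-\tfrac12\epsilon\cdot\omega_b\ge\frac\lambda4|\epsilon|^2-\frac1{4\lambda}|s_b|^2.$$
Because $|\epsilon_0|\le1$, the Lipschitz function $\epsilon$ belongs to $\mathcal L_2$ and tends to zero. We have established the following theorem.

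**Theorem 4.** *Let the arm contain the six-joint module, with known inner inertia tensors, known axis directions, unlimited joints and an ideal velocity servo. Let $\zeta$ be bounded and uniformly continuous. For every spacecraft, payload, momentum $p_0$ and initial state, the closed loop (1), (14), (16) has a unique solution on $[0,\infty)$. The joint velocities and estimates are bounded, $\omega_b\to0$, and $R_b\to R_{bd}$.*

## IV. EXAMPLES

The following examples are exact calculations in normalized units.

*A three-joint wrist.* Take a roll-pitch-roll wrist with all link CMs at its center. In the basis $(e_1,e_2,e_3)=(z_2\times z_3,z_2,z_3)$, write $z_1=(\sin\theta,0,\cos\theta)$. Let
$$I_1=E+\mathcal I(d_1d_1^T),\qquad I_2=E+\mathcal I(d_2d_2^T),\qquad I_3=jE,$$
where $d_1=10z_1-2z_2$ and $d_2=2e_1-3e_2$. Each of the first two links is thus a ball carrying a slanted dumbbell. On any spacecraft,
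$$H_{bm}=\begin{bmatrix}(15+j)\sin\theta&6&0\\20+6\sin\theta&5+j&0\\(19+j)\cos\theta&0&j\end{bmatrix},\qquad \det H_{bm}=j\,[(j^2+20j+39)\sin\theta-120].$$
For $j=1$, the determinant is $-60(2-\sin\theta)$. It never vanishes, although $Z$ is singular when $\sin\theta=0$. The wrist is regular exactly when $0<j<\sqrt{181}-10\approx3.45$. A large payload therefore destroys regularity, as Remark 1 predicts.

*The six-joint module.* Let $b=a_1\times a_2$. In the basis $(a_1,a_2,b)$, an inertia tensor satisfying (5) is
$$K=\begin{bmatrix}1&0&1\\0&3&0\\1&0&3\end{bmatrix}.$$
Take $\mu=1$, and let the last link and payload together form a centered ball with inertia tensor $jE$. Writing $a_3=a_1\cos\theta+b\sin\theta$, we find
$$H_{bm}=\big[\,(j+5)a_1+b,\ \ (j+4)a_1+b,\ \ (j+3)a_2,\ \ (j+2)a_2,\ \ (j+1)a_3,\ \ ja_3\,\big].$$
The first three columns have determinant $-(j+3)$ at every configuration.

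Full rank does not imply a singular value bound that is uniform over payloads. At $\tan\theta=1/(j+4)$, the vector $u=b-a_1/(j+4)$ satisfies $|u^TH_{bm}|=1/(j+4)$. The required joint speeds can therefore grow with the payload.

## V. Conclusion

In the rigid-body model without joint limits or collisions, the coupled inertia matrix of a serial revolute arm can have full rank everywhere. Three joints are necessary and sufficient for a fixed payload, five for all payloads on a fixed spacecraft, and six for all payloads and spacecraft. With a known six-joint module, known axis directions and an ideal velocity servo, projection onto the semidefinite cone provides the guarantee suggested in [4] and gives global adaptive attitude regulation.

The guarantees for unbounded payloads use the exact axis alignment and balancing of the designs. End-effector tracking with zero reaction still has to avoid the singularities of $J_m$, although by (8) the module leaves no others. It remains open how well conditioned a regular design can be under bounds on link mass and size.

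## References

[1] D. N. Nenchev, Y. Umetani, and K. Yoshida, "Analysis of a redundant free-flying spacecraft/manipulator system," *IEEE Trans. Robot. Autom.*, vol. 8, no. 1, pp. 1–6, 1992.

[2] D. N. Nenchev, "Reaction Null Space of a multibody system with applications in robotics," *Mech. Sci.*, vol. 4, pp. 97–112, 2013.

[3] T. C. Nguyen-Huynh and I. Sharf, "Adaptive reactionless motion and parameter identification in postcapture of space debris," *J. Guid. Control Dyn.*, vol. 36, no. 2, pp. 404–414, 2013.

[4] S. Xu, H. Wang, D. Zhang, and B. Yang, "Adaptive zero reaction motion control for free-floating space manipulators," arXiv:1402.5586, 2014.

[5] D. H. Gottlieb, "Topology and the robot arm," *Acta Appl. Math.*, vol. 11, pp. 117–121, 1988.

[6] E. Papadopoulos and S. Dubowsky, "Dynamic singularities in free-floating space manipulators," *J. Dyn. Syst. Meas. Control*, vol. 115, no. 1, pp. 44–52, 1993.

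[7] D. Choi and D. Kim, "Multi-axis selective decoupling framework for free-floating space manipulators," arXiv:2609.26267, 2026.

[8] H. G. Bhundiya, A. Soval, and K. Albee, "More than a manipulator: Planning propellant-free attitude maneuvers for free-floating spacecraft," arXiv:2607.12130, 2026.

[9] S. K. Agrawal and A. Fattah, "Reactionless space and ground robots: Novel designs and concept studies," *Mech. Mach. Theory*, vol. 39, no. 1, pp. 25–40, 2004.

[10] P. Wiktor, "A reactionless precision pointing actuator," NASA document N87-29870, 1987.

[11] P. M. Wensing, S. Kim, and J.-J. E. Slotine, "Linear matrix inequalities for physically consistent inertial parameter identification: A statistical perspective on the mass distribution," *IEEE Robot. Autom. Lett.*, vol. 3, no. 1, pp. 60–67, 2018.

[12] P. M. Wensing, G. Niemeyer, and J.-J. E. Slotine, "A geometric characterization of observability in inertial parameter identification," arXiv:1711.03896.

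[13] P. Mertikopoulos and M. Staudigl, "On the convergence of gradient-like flows with noisy gradient input," *SIAM J. Optim.*, vol. 28, no. 1, pp. 163–197, 2018.

[14] O. Egeland and J.-M. Godhavn, "Passivity-based adaptive attitude control of a rigid spacecraft," *IEEE Trans. Autom. Control*, vol. 39, no. 4, pp. 842–846, 1994.
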